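# The consistency of NJst and ASTRID under clade-based missing data, and which other incomplete genes they tolerate

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** NJst and ASTRID estimate a species tree from average internode distances in gene trees. They are statistically consistent under the multi-species coalescent when gene trees are complete, but not when taxa are deleted independently at random. Yet in the simulations of Nute, Chou, Molloy and Warnow, restricting genes to clades of the species tree often made ASTRID more accurate. We ask which incomplete genes these methods can safely be given.

**Results:** We assume true gene trees, a positive frequency of complete genes, and that ASTRID uses an SPR search. Both methods are then consistent under every clade-based model of taxon deletion. If every internal edge has a side that is a sampled clade, the number of genes they need is bounded independently of the branch lengths, whereas exact ASTRAL can still need order $f^{-2}$ genes for a branch of length $f$. Conversely, on five or more taxa, we classify the taxon sets whose genes can be mixed with complete genes. Apart from clades and at most four sets determined by the root, which we treat separately, any one taxon set at any positive frequency makes both methods inconsistent for some branch lengths.

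**Conclusions:** Internode distance methods use the pattern of missing data as evidence about the tree. This can help when the pattern follows the clades of the species tree, and can mislead otherwise.

**Keywords:** Species tree, Multi-species coalescent, Missing data, Internode distance, ASTRID, NJst, ASTRAL

## Background

Gene trees can differ from the species tree because of incomplete lineage sorting (ILS), which is described by the multi-species coalescent (MSC) [1, 2]. Summary methods combine the gene trees into an estimate of the species tree. ASTRAL [3] does so by counting quartets. NJst [4] and ASTRID [5] average the number of nodes separating each pair of taxa, and pass the resulting matrix to neighbor joining [6] or FastME [7]. For complete gene trees this matrix converges to one that is additive on the species tree [8, 9], so both methods are statistically consistent.

Real genes are often incomplete. Nute et al. [10] studied two specific models of taxon deletion. Under $M_{iid}$, taxa are deleted independently. Under $M_{clade}$, which derives from supertree simulations [11], each gene occupies one clade of the species tree. Their Theorem 11 asserted that NJst and ASTRID are consistent under $M_{iid}$, but Rhodes, Nute and Warnow [12] found a counterexample. Difficulties with missing data have also been seen in simulations [13], and they motivated the method Asteroid [14].

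One observation in [10] points the other way. Under $M_{clade}$, deleting taxa often improved ASTRID, although it harmed ASTRAL. The authors suggested using ASTRID for such data and left the difference between the two methods as an open question. They also stated, without proof, that the limiting matrix under $M_{clade}$ is that of the species tree with unit edge weights. To our knowledge, consistency under $M_{clade}$ has not been established.

Here we ask, for a given species tree topology, *which sets of taxa may incomplete genes occupy without endangering the consistency of NJst and ASTRID?* The answer is the clades, with at most four exceptions. The proof also shows how deleting taxa can help.

## Methods

### Theoretical framework

**Multi-species coalescent.** A species tree consists of a rooted binary topology $T$ on a set $\mathcal X$ of $n\ge4$ taxa, together with branch lengths in coalescent units. For a node $u$, let $\mathcal X_u$ be the *clade* of taxa below $u$, and let $n_u=|\mathcal X_u|$. The branch above $u$ is its *stem* and has length $\tau_u$. We write $y\succeq u$ if $y$ is $u$ or an ancestor of $u$.

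One lineage starts at each leaf, and any two lineages in the same population coalesce at rate 1. This produces a gene tree $G$. Its restriction $G|_S$ to a set $S$ of taxa follows the MSC on the restricted species tree [10, Lemma 2].

Model species trees have positive, finite branch lengths. In proofs we also allow lengths $0$ and $\infty$. The probabilities of gene tree topologies are continuous on this larger parameter space, since they are polynomials in the numbers $e^{-\tau_u}$.

**Taxon deletion.** A deletion model is a distribution $\mu$ on subsets of $\mathcal X$, and we always assume that $\mu(\mathcal X)>0$. Independently for each gene, a set $S\sim\mu$ is drawn independently of $G$, and the unrooted topology of $G|_S$ is observed.

The model is *clade-based* if $\mu$ is supported on clades of $T$. This is the $M_{clade}$ model, except that clades other than $\mathcal X$ may have probability zero. For such a model, put
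$$p_u=\mu(\mathcal X_u),\qquad P_u=\sum_{y\succeq u}p_y,\qquad \pi_u=p_u/P_u .$$
Among genes that contain $\mathcal X_u$, the fraction that contain nothing else is $\pi_u$.

**Internode distances.** For $i,j\in S$, let $\rho_S(i,j)$ be the number of internal nodes on the path from $i$ to $j$ in the unrooted tree $G|_S$, and let $D_S(i,j)=\mathbf E[\rho_S(i,j)]$. Enlarging $S$ cannot decrease $\rho_S(i,j)$. Both methods compute the average $\hat D(i,j)$ over the genes that contain $i$ and $j$. As the number $m$ of genes grows, this converges almost surely to
$$D(i,j)=\frac{\sum_{S\ni i,j}\mu(S)D_S(i,j)}{\sum_{S\ni i,j}\mu(S)}.\tag{1}$$
Different entries of $D$ average over different genes, so additivity of each $D_S$ does not imply additivity of $D$.

**Distance methods.** On a matrix with $r$ rows, neighbor joining joins a pair that minimizes
$$Q(i,j)=(r-2)D(i,j)-\sum_kD(i,k)-\sum_kD(j,k),$$
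replaces the two rows by their average, and repeats. FastME searches for a binary tree $t$ with small balanced length [15]
$$L(t)=\sum_{\{i,j\}}2^{-\rho_t(i,j)}D(i,j),$$
where $\rho_t$ is the internode distance in $t$. Throughout, ASTRID means that FastME is run until no subtree prune and regraft (SPR) move reduces $L$.

A matrix *fits* an unrooted tree if its entries are the path sums of some real edge weights. It is *additive* on the tree if, in addition, the internal weights are non-negative. Pendant weights do not matter, because adding a constant to all distances from one taxon affects neither method. When we say that a matrix fits $T$, or that a method returns $T$, we mean the unrooted version of $T$.

We use the following published guarantee.

**Lemma 1** (Mihaescu, Levy and Pachter [16]; Bordewich and Mihaescu [17]) *Let $D$ be additive on a tree that has an internal edge of weight $w>0$. If $\|\hat D-D\|_\infty<w/4$, then the trees computed from $\hat D$ by neighbor joining and by FastME with SPR moves contain the bipartition of that edge.*

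Other edges may have weight zero, since the strict inequality survives a small increase in their weights.

**A single population.** Let $d_k$ be the expected internode distance between two given leaves when $k$ lineages coalesce in one population, and let $q_k=d_{k+1}-d_k$. Deleting a leaf $x$ removes one internal node, the neighbor of $x$. Hence $q_k$ is the probability that the neighbor of an additional leaf $x$ lies on the path between two given leaves among $k$ others.

**Lemma 2** *We have $q_2=1$ and*
$$q_k=\frac4{k(k+1)}+\frac{k-2}{k}\,q_{k-1}\qquad(k\ge3).\tag{2}$$
*The sequence $q_k$ is strictly decreasing, and $q_k\ge2/k$.*

*Proof* Clearly $d_2=0$ and $d_3=1$. For $k\ge3$, call the given leaves $i,j$ and consider the $\binom{k+1}2$ equally likely first coalescences. If $x$ joins $i$ or $j$, its neighbor lies on the path. If $x$ joins another lineage, or $i$ joins $j$, it does not. The other $\binom k2-1$ cases leave the same problem with $k-1$ in place of $k$. This gives (2).

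By induction, $q_k\ge\frac2k\big(\frac2{k+1}+\frac{k-2}{k-1}\big)\ge\frac2k$. Finally, $q_{k-1}-q_k=\frac2k\big(q_{k-1}-\frac2{k+1}\big)>0$. □

In particular, $d_4=5/3$, $d_5=11/5$ and $d_6=199/75$.

## Results

We first treat clade-based models and their data requirements. We then turn to all other taxon sets.

### Statistical consistency under clade-based models

**Theorem 3** *Under the MSC and any clade-based model, $D$ is the matrix of path sums for weights $w_u$ on the branches of $T$. For every internal node $u$ other than the root,*
$$w_u\ \ge\ \frac{1-e^{-\tau_u}}2+\frac{\pi_u}{n_u}\,e^{-\tau_u}.\tag{3}$$
*This also holds for branch lengths in $[0,\infty]$. For positive branch lengths, NJst and ASTRID are statistically consistent.*

The second term in (3) is the contribution of the missing data. It does not vanish as the branch shrinks.

The proof needs one lemma. As in the arguments for complete data [8, 9], it rests on the exchangeability of lineages that share a population. Let $\eta_u$ be the expected number of coalescences in the stem of $u$ that involve the lineage of a given taxon of $\mathcal X_u$. By exchangeability, this does not depend on the taxon. For $i\in\mathcal X_v$, let $h(i,v)$ be the sum of the $\eta_u$ along the path from $i$ up to $v$.

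**Lemma 4** *Let $v$ be an internal node and let $S\supseteq\mathcal X_v$. There is a number $K_S(v)$ such that, whenever $v$ is the most recent common ancestor (MRCA) of $i$ and $j$,*
$$D_S(i,j)=h(i,v)+h(j,v)+K_S(v).\tag{4}$$
*If $u$ is a child of $v$ and is not a leaf, then*
$$2\eta_u+K_S(v)-K_S(u)\ge1-e^{-\tau_u},\tag{5}$$
$$K_S(u)-K_{\mathcal X_u}(u)\ge2e^{-\tau_u}/n_u.\tag{6}$$

*Proof* The lineages of $i$ and $j$ are separate until they reach $v$, and every earlier coalescence on either of them is a node of the path in $G|_S$. These nodes contribute $h(i,v)+h(j,v)$. Given the history below $v$, the lineages present at $v$ are exchangeable. The expected number of later nodes on the path therefore depends on how many lineages there are, but not on which two carry $i$ and $j$. This proves (4).

For (5), take $i,j$ with MRCA $u$, and take $k\in\mathcal X_v\setminus\mathcal X_u$. Within the stem of $u$, let $N_i$ and $N_j$ count the coalescences on the lineages of $i$ and $j$, and let $M$ count the nodes of the path between them. Let $R(\cdot,\cdot)$ count the nodes of a path in $G|_S$ that lie above $v$. The left side of (5) is
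$$\mathbf E\,[N_i+N_j-M+R(i,k)-R(i,j)].$$
If $i$ and $j$ leave the stem separately, then $M=N_i+N_j$, and $R(i,k)$ and $R(i,j)$ have the same conditional expectation. Otherwise, $M\le N_i+N_j-1$ and $R(i,j)=0$. The second case has probability $1-e^{-\tau_u}$, which proves (5).

By (4), the left side of (6) equals
$$D_S(i,j)-D_{\mathcal X_u}(i,j)\ \ge\ D_{\mathcal X_u\cup\{k\}}(i,j)-D_{\mathcal X_u}(i,j).$$
The last difference is the probability that the neighbor of $k$ in $G|_{\mathcal X_u\cup\{k\}}$ lies on the path from $i$ to $j$. Suppose that $i$ and $j$ leave the stem separately, among $J\le n_u$ lineages. From then on, these lineages and that of $k$ share a population. The conditional probability is thus $q_J\ge2/n_u$, which proves (6). □

*Proof of Theorem 3* Write $K_y$ for $K_{\mathcal X_y}$. If $i,j$ have MRCA $v$, the clades containing both are exactly the $\mathcal X_y$ with $y\succeq v$. By (1) and (4),
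$$D(i,j)=h(i,v)+h(j,v)+K(v),\qquad K(v)=\sum_{y\succeq v}\frac{p_y}{P_v}K_y(v).$$
Set $K=0$ at the leaves. For a node $u$ with parent $v$, put
$$w_u=\eta_u+\tfrac12\big(K(v)-K(u)\big).\tag{7}$$
The weights from a leaf $i$ up to an ancestor $v$ sum to $h(i,v)+K(v)/2$. Hence the path sums equal $D$.

If $u$ is internal, then $1-\pi_u=P_v/P_u$ gives
$$K(u)=\pi_uK_u(u)+(1-\pi_u)\sum_{y\succeq v}\frac{p_y}{P_v}K_y(u).$$
Substituting in (7), we obtain
$$2w_u=\sum_{y\succeq v}\frac{p_y}{P_v}\Big\{\big[2\eta_u+K_y(v)-K_y(u)\big]+\pi_u\big[K_y(u)-K_u(u)\big]\Big\}.\tag{8}$$
Inequalities (5) and (6) now give (3).

On unrooting, the two branches at the root merge into one edge, which is internal only if both children of the root are internal. For positive branch lengths, every internal edge therefore has positive weight. Consistency follows from Lemma 1. □

The weights are not in general equal to 1. If all branch lengths are zero, then (8) becomes
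$$w_u=\frac{\pi_u}2\sum_{y\succeq v}\frac{p_y}{P_v}\,\big(d_{n_y}-d_{n_u}\big).$$
For example, let $n=26$, let half of the genes be complete, and restrict the others to a clade of five taxa. The stem of that clade has weight $(d_{26}-d_5)/4\approx1.19$. With complete data its weight would be $0$, and it would be only $1$ even in the absence of ILS.

### Data requirements under clade-based models

Call an internal edge of the unrooted species tree *marked* if one of its two sides is a clade of positive probability. Let $\omega$ be the minimum of $\pi_u/n_u$ over the internal non-root nodes with $p_u>0$.

**Theorem 5** *Let $\mu$ be a clade-based model on $T$, and let $0<\delta<1$.*

*(1) If every internal edge is marked, then for all branch lengths NJst and ASTRID return $T$ with probability at least $1-\delta$, provided that*
$$m\ \ge\ \frac{16n^2}{\mu(\mathcal X)\,\omega^2}\,\ln\frac{n^2}{\delta}.$$

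*(2) If some internal edge is unmarked, then for every method and every $m$, the infimum of the probability of success, over the species trees on which $\mu$ is clade-based, is at most $1/2$.*

Thus the two methods have a data requirement free of branch lengths whenever any method does.

*Proof* (1) Since $\pi_u/n_u\le1/2$, inequality (3) shows that every internal edge has weight at least $\omega$. Let $N$ be the number of genes containing $i$ and $j$. Given $N$, their distances are independent, lie in $[0,n]$ and have mean $D(i,j)$.

Put $s=\omega^2/(8n^2)$. By Hoeffding's inequality, the probability that $\hat D(i,j)$ is undefined or differs from $D(i,j)$ by at least $\omega/4$ is at most
$$2\,\mathbf E[e^{-sN}]\le2\big(1-\mu(\mathcal X)(1-e^{-s})\big)^m\le2e^{-m\mu(\mathcal X)s/2}.$$
Take a union bound over pairs and apply Lemma 1.

(2) A nearest neighbor interchange across the unmarked edge gives a rooted tree $T'$ with a different unrooted topology that retains every clade of positive probability. As all branch lengths tend to zero, the distributions of the data under $T$ and $T'$ have the same limit. Under that limit, one of the two topologies is returned with probability at most $1/2$. □

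ASTRAL does not share this property. In exact mode, it returns a tree that agrees with the largest number of quartet trees in the input. The next result is the analogue, for clade-based models, of a lower bound of Shekhar, Roch and Mirarab [18] for complete data.

**Theorem 6** *Fix a clade-based model and an internal node $u$ that is neither the root nor a child of the root. Let $\tau_u=f$, and fix the other branch lengths. If $m\to\infty$ and $mf^2\to0$, then the probability that exact ASTRAL returns $T$ is at most $1/2+o(1)$.*

*Proof* Let $T'$ be obtained by a nearest neighbor interchange across the stem of $u$. For one gene, let $Y$ be the number of its quartet trees that agree with $T$, minus the number that agree with $T'$.

The two trees differ only on quartets with one taxon in each of the four subtrees around that edge. For such a quartet, the MSC probabilities of the two resolutions differ by $1-e^{-f}$. Hence $|Y|\le n^4$ and $0\le\mathbf E[Y]\le n^4f$. The variance of $Y$ has a positive limit as $f\to0$, because complete gene trees with topologies $T$ and $T'$ both retain positive probability.

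By the Berry–Esseen theorem, the sum of $m$ independent copies of $Y$ is negative with probability tending to $1/2$. In that event $T$ is not optimal. □

The gain in Theorem 5 comes from the taxon sets themselves. This has one welcome consequence and one unwelcome one.

**Corollary 7** *Let $\mu$ be clade-based on a rooted binary tree $T^*$, with every internal edge marked, and compute $\omega$ on $T^*$. In each of the following situations, NJst and ASTRID return $T^*$ with probability tending to 1.*

*(1) The species tree has topology $T^*$ and arbitrary branch lengths. The genes are i.i.d., and given its taxon set, each input tree is wrong (in any manner) with probability at most $\omega/(4n)$.*

*(2) The gene trees are correct. The species tree has any topology, and its branches satisfy $\sum_u\binom{n_u}2\tau_u\le\omega/(4n)$.*

*Proof* Internode distances lie in $[0,n-2]$. In (1), the errors therefore move each entry of the limiting matrix by less than $\omega/4$.

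In (2), the stated sum bounds the probability of any coalescence below the root. Given that there is none, $G$ has the same distribution as on $T^*$ with all lengths zero. So the limiting matrix is at distance less than $\omega/4$ from the one for that tree.

In both cases, Theorem 3 and Lemma 1 apply. □

### Taxon sets that are not clades

**Definition 8** *Fix $T$ and a proper subset $S$ of $\mathcal X$ with $|S|\ge2$. A method **tolerates** $S$ at frequency $\varepsilon\in(0,1)$ if it is consistent, for all positive branch lengths on $T$, under the model with $\mu(S)=\varepsilon$ and $\mu(\mathcal X)=1-\varepsilon$. The set $S$ is **exceptional** if $T=((A,B),C)$ for some clades $A,B,C$ and $S=A\cup C$.*

An exceptional set is obtained by deleting the clade $B$ below a grandchild of the root. There are at most four such sets.

**Theorem 9** *Let $n\ge5$. The following hold for both NJst and ASTRID.*

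*(1) If $S$ is a clade, or is exceptional with $|B|\le3$ or $|C|=1$, then $S$ is tolerated at every frequency.*

*(2) If $S$ is exceptional with $|B|\ge4$ and $|C|\ge2$, then $S$ is tolerated at frequencies below $1/|B|$, but not at frequencies sufficiently close to 1.*

*(3) No other set $S$ is tolerated at any frequency.*

*In each negative case there are positive, finite branch lengths for which the probability of returning $T$ tends to 0.*

For instance, consistency is lost if one taxon, three or more branches from the root, is absent from any positive fraction of otherwise complete genes. If $T$ has a single outgroup taxon, it is also lost when that taxon is added to genes restricted to one clade three or more branches from the root.

Call a family of taxon sets, each of size at least two and including $\mathcal X$, *safe* if the methods are consistent for all branch lengths under every deletion model supported on the family. Theorems 3 and 9 give the following.

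**Corollary 10** *Let $n\ge5$. Every family of clades that includes $\mathcal X$ is safe, and a safe family contains only clades and exceptional sets. If the root has four grandchildren, each with at least four taxa below it, then a safe family contains only clades.*

We prove Theorem 9 with three lemmas. The first concerns the following process. Let $k\ge2$ lineages coalesce for a finite time $\tau$. Then add $\ell\ge1$ further lineages, and let all of them coalesce. For $a,a'$ among the first $k$ and $c$ among the last $\ell$, put
$$\gamma(k,\ell)=\mathbf E[\rho(a,c)-\rho(a,a')].$$
Also let $\lambda(k)$ be the expected number of coalescences up to time $\tau$ on a given one of $k$ lineages, so that $\lambda(1)=0$.

**Lemma 11**

*(1) For $1\le j\le k$, we have $0\le\gamma(k,\ell)-\gamma(k+1,\ell)\le\lambda(j+1)-\lambda(j)$. The first inequality is strict if $\tau>0$ and $k+\ell\ge4$.*

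*(2) We have $0\le\gamma(k,\ell+1)-\gamma(k,\ell)\le1$ and $\gamma(k,\ell)\le d_{\ell+1}$.*

*(3) We have $\gamma(4,2)\ge0$ for all $\tau$, and $\gamma(5,2)<0$ for all sufficiently small $\tau>0$.*

*Proof* When the $k$ lineages have been reduced to $i$, the probability that $a$ and $a'$ have coalesced is
$$\beta_i=1-\prod_{r=i+1}^k\Big(1-\binom r2^{-1}\Big)=\frac{2(k-i)}{(k-1)(i+1)}.$$

(1) Add a lineage $x$ to the first $k$. The difference $F_\ell(\tau)=\gamma(k,\ell)-\gamma(k+1,\ell)$ is the probability that the neighbor of $x$ lies on the path from $a$ to $a'$, minus the probability that it lies on the path from $a$ to $c$. Let $\phi_i(t)$ be the probability that at time $t$ the lineage $x$ has not coalesced and $i$ others remain. Given this event, $a$ and $a'$ have coalesced with probability $\beta_i$.

Before time $\tau$, the lineage $x$ attaches to the path from $a$ to $c$ at rate 1. It attaches to the path from $a$ to $a'$ at rate 2 while these two are separate, and at rate 0 afterwards. If $x$ survives to time $\tau$ and $a,a'$ are still separate, the two paths are equally likely to receive it. If they have coalesced, only the path to $c$ can receive it. Therefore
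$$F_\ell(\tau)=\int_0^\tau\sum_{i=1}^k\phi_i(t)(1-2\beta_i)\,dt-\sum_{i=1}^k\phi_i(\tau)\,\beta_i\,q_{i+\ell}.\tag{9}$$

Let $U_j(t)$ be the probability that $x$ has coalesced with none of $j$ given lineages by time $t$. Then $\lambda(j+1)-\lambda(j)=\int_0^\tau U_j(t)\,dt$. Since $\sum_i\phi_i=U_k\le U_j$, equation (9) gives the upper bound.

For the lower bound, Lemma 2 and (9) give $F_\ell\ge F_1$, strictly if $\ell\ge2$ and $\tau>0$. We have $\phi_i'=\binom{i+1}2(\phi_{i+1}-\phi_i)$, with $\phi_{k+1}=0$. Differentiating (9) gives $F_1'=\sum_i\phi_ib_i$, where $b_1=1-2+q_2=0$ and, for $i\ge2$,
$$b_i=1-2\beta_i+\binom{i+1}2\beta_iq_{i+1}-\binom i2\beta_{i-1}q_i.$$
By (2), $(i-1)q_i=(i+1)q_{i+1}-4/(i+2)$. Substituting this and the formula for $\beta_i$, we find
$$(k-1)b_i=(i-1)(1-q_i)+(k-i)\Big(1-\frac4{(i+1)(i+2)}-q_{i+1}\Big).$$
Both terms are non-negative, because $q_i\le1$ and $q_{i+1}\le2/3$. The first is positive for $i\ge3$. As $F_1(0)=0$, it follows that $F_1\ge0$, strictly if $k\ge3$ and $\tau>0$.

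(2) Let $\psi_i(t)$ be the probability that $i$ of the $k$ lineages remain at time $t$. With $i$ lineages present, the path from $a$ to $c$ gains a node at rate $i-1$. The path from $a$ to $a'$ gains one at rate $2i-3$ while these two are separate. Treating the period after $\tau$ as above, we obtain
$$\gamma(k,\ell)=\int_0^\tau\sum_i\psi_i(t)\big[i-1-(1-\beta_i)(2i-3)\big]dt+\sum_i\psi_i(\tau)\beta_id_{i+\ell}.\tag{10}$$
The first claim follows from $0\le q_{i+\ell}\le1$. For the second, (1) and (10) give $\gamma(k,\ell)\le\gamma(2,\ell)=(1-e^{-\tau})d_{\ell+1}$.

(3) The right side of (10) vanishes at $\tau=0$. Its derivative is $\sum_{i=2}^k\psi_i(\tau)g_i$, where
$$g_i=i-1-(1-\beta_i)(2i-3)+\binom i2\big(\beta_{i-1}d_{i-1+\ell}-\beta_id_{i+\ell}\big).$$
For $(k,\ell)=(4,2)$, we have $(\beta_1,\dots,\beta_4)=(1,\frac49,\frac16,0)$ and $(g_2,g_3,g_4)=(\frac{19}{27},\frac{28}{45},\frac15)$, so the derivative is positive. For $(k,\ell)=(5,2)$, the derivative at zero is $g_5=d_6-3=-\frac{26}{75}$. □

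Now let $T=((A,B),C)$ and $S=A\cup C$. We call $A$, $B$ and $C$ the *blocks*. Let $\tau<\infty$ be the stem length of $A\cup B$, and let $\sigma$ be that of $C$. By (1),
$$D=(1-\varepsilon)D^0+\varepsilon D^1,$$
where $D^0=D_{\mathcal X}$, and $D^1$ equals $D_S$ on pairs in $S$ and $D_{\mathcal X}$ on all other pairs.

Let $k_A$, $k_B$ and $\ell$ be the random numbers of lineages leaving the stems of $A$, $B$ and $C$. If $|A|\ge2$, choose $a,a'\in A$ whose MRCA is the top node of $A$; otherwise let $a$ be its only taxon. Choose $b,b'$ and $c,c'$ in the same way.

**Lemma 12** *Both $D^0$ and $D^1$ fit $T$. In both, an internal edge that lies inside a block and has length $\tau_y$ has weight at least $(1-e^{-\tau_y})/2$. Let $w_A^s,w_B^s,w_C^s$ be the weights in $D^s$ of the three edges that join the blocks. Each statement below holds when the edge concerned is internal.*

*(1) $w_B^1\ge w_B^0$.*

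*(2) $w_A^1\ge0$. If $k_A=|A|$ and $k_B=|B|$ almost surely, then $2w_A^1=\mathbf E[\gamma(|A|,\ell)-\gamma(|A|+|B|,\ell)]$.*

*(3) $w_C^1\ge0$ if $|B|\le3$ or $\tau=0$. If almost surely $k_A=1$, $k_B=|B|$, $\ell=2$, and $c,c'$ reach the root separately, then $2w_C^1=\gamma(|B|+1,2)$.*

*(4) $w_C^1\ge(1-|B|)\,w_C^0$.*

*Proof* Within each block, both matrices have the form (4). The weights (7), with $K=K_{\mathcal X}$ or $K=K_S$ as appropriate, reproduce these entries, and (5) gives the stated bound.

For $i,j$ in different blocks, apply (4) to the full species tree or to its restriction to $S$. The entry is the weight of the path from $i$ to the top of its block, plus the same for $j$, plus a constant that depends only on the two blocks. The three constants determine the three remaining weights. So both matrices fit $T$, and for each of them
$$\begin{aligned}
2w_A&=D(a,c)+D(a',b)-D(a,a')-D(b,c),\\
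2w_B&=D(b,a)+D(b',c)-D(b,b')-D(a,c),\\
2w_C&=D(c,a)+D(c',b)-D(c,c')-D(a,b).
\end{aligned}$$

(1) We have $2(w_B^1-w_B^0)=D_{\mathcal X}(a,c)-D_S(a,c)\ge0$.

For (2) and (3), let $\mathbf E'$ denote expectation given the history inside the three blocks and their stems. Let $N(z)$ count the coalescences on the lineage of $z$ in that history, and put $k=k_A+k_B$. For any taxa $a,b,c$ of the respective blocks,
$$\mathbf E'[\rho_{\mathcal X}(b,c)-\rho_{\mathcal X}(b,a)]=N(c)-N(a)+\gamma(k,\ell).\tag{11}$$

(2) If $a$ and $a'$ are still separate, then
$$\mathbf E'[\rho_S(a,c)-\rho_S(a,a')]=N(c)-N(a')+\gamma(k_A,\ell).$$
Subtracting (11), with $a'$ in place of $a$, shows that this history contributes $\gamma(k_A,\ell)-\gamma(k,\ell)$ to $2w_A^1$. This is non-negative by Lemma 11(1), and it gives the stated formula.

If $a$ and $a'$ have coalesced, then $\rho_S(a,a')\le N(a)+N(a')$. Ignoring the other lineages from $A$ gives $\mathbf E'[\rho_S(a,c)]\ge N(a)+N(c)+d_{\ell+1}$. The contribution is then at least $d_{\ell+1}-\gamma(k,\ell)$, which is non-negative by Lemma 11(2).

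(3) If $c$ and $c'$ are still separate, then the lineages of $a$ and $c'$ are exchangeable above the root, so
$$\mathbf E'[\rho_S(c,a)-\rho_S(c,c')]=N(a)-N(c')+\lambda(k_A).$$
Adding (11), with $c'$ in place of $c$, shows that this history contributes $\lambda(k_A)+\gamma(k,\ell)$ to $2w_C^1$. This gives the stated formula.

If $c$ and $c'$ have coalesced, then $\rho_S(c,c')\le N(c)+N(c')-1$ and $\mathbf E'[\rho_S(c,a)]\ge N(c)+N(a)+\lambda(k_A)$. The contribution is then at least $1+\lambda(k_A)+\gamma(k,\ell)$.

If $\tau=0$, then $\lambda$ and $\gamma$ vanish, so both contributions are non-negative. If $|B|\le3$, summing the inequalities of Lemma 11(1) gives
$$\lambda(k_A)+\gamma(k_A+k_B,\ell)\ge\gamma(1+k_B,\ell)\ge\gamma(4,\ell).$$
When $c,c'$ are separate we have $\ell\ge2$, so $\gamma(4,\ell)\ge\gamma(4,2)\ge0$. Otherwise we use $1+\gamma(4,\ell)\ge\gamma(4,2)\ge0$. Both bounds follow from Lemma 11(2) and (3).

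(4) Call a node of a path in $G$ a *$B$-node* if the subtree that branches off there has all its leaves in $B$. Deleting $B$ removes exactly these nodes from the path. Thus $2(w_C^0-w_C^1)$ is the expected number of $B$-nodes between $c$ and $a$, minus the expected number between $c$ and $c'$.

Such nodes occur only in the stem of $A\cup B$ or above the root. In the stem, each $B$-node involves a different taxon of $B$ that coalesces there with $a$, so their expected number is at most $|B|(1-e^{-\tau})$. Above the root, if $c$ and $c'$ arrive separately, exchanging the lineages of $a$ and $c'$ shows that the two expected numbers agree. Otherwise, which has probability $1-e^{-\sigma}$, they differ by at most $|B|$. Hence
$$2(w_C^0-w_C^1)\le|B|\big[(1-e^{-\tau})+(1-e^{-\sigma})\big]\le2|B|\,w_C^0,$$
where the last step is Theorem 3 for complete data. □

**Lemma 13** *Suppose that $D$ fits a binary tree $t$, with one internal edge $e^*$ of weight $w^*<0$ and all other internal weights non-negative. Then neither neighbor joining nor FastME returns $t$ on a matrix sufficiently close to $D$.*

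*Proof* Let $t'$ be obtained by a nearest neighbor interchange across $e^*$, which is an SPR move. An edge shared by $t$ and $t'$ contributes its weight to both $L(t)$ and $L(t')$. The edge $e^*$ contributes $w^*$ to $L(t)$ and $(\frac12+\frac12+\frac14+\frac14)w^*$ to $L(t')$. So $L(t')<L(t)$, and FastME cannot stop at $t$.

To return $t$, neighbor joining must join a cherry of the current tree at every step. Each reduced matrix then fits the reduced tree with unchanged internal weights. At some step, with $r\ge4$ leaves, it must join a cherry $x,y$ attached to $e^*$.

For an edge $e$ not on the path from $i$ to $j$, let $r_e$ be the number of leaves on the side of $e$ away from that path. An edge of weight $w_e$ contributes $-2w_e$ to $Q(i,j)$ if it is on the path, and $-2r_ew_e$ otherwise. Minimizing $Q$ is therefore the same as maximizing
$$Z(i,j)=\sum_{e\text{ not on the path}}w_e(r_e-1),$$
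to which pendant edges contribute nothing.

Let $V$ be the smaller of the two subtrees at the other end of $e^*$. If $V$ is a leaf $z$, then $Z(x,z)-Z(x,y)=-(r-3)w^*>0$. Otherwise $r\ge6$, and we take a cherry $z,z'$ in $V$. In passing from $x,y$ to $z,z'$, the number $r_{e^*}$ falls from $r-2$ to $2$. No other internal $r_e$ falls, because $V$ has fewer than $r/2$ leaves. So $Z(z,z')>Z(x,y)$.

In neither case is $x,y$ selected. There are finitely many orders of joining and all the inequalities are strict, so they persist near $D$. □

*Proof of Theorem 9* Clades are covered by Theorem 3.

*Exceptional sets.* For positive branch lengths, all internal weights of $D^0$ are positive. By Lemma 12, the same is true of $D$, except possibly for $w_C$. That edge is pendant if $|C|=1$. Otherwise it has positive weight if $|B|\le3$, and it always satisfies $w_C\ge(1-\varepsilon|B|)w_C^0$. Lemma 1 now gives (1) and the first half of (2).

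Suppose that $|B|\ge4$ and $|C|\ge2$. Give infinite length to the stem of $A$ and to the two branches just below the top node of $C$. Take $\tau>0$ small, and let all other lengths be zero. By Lemmas 12(3) and 11,
$$2w_C^1=\gamma(|B|+1,2)\le\gamma(5,2)<0.$$
By continuity, $w_C^1<0$ for some positive, finite branch lengths. For these lengths and all $\varepsilon$ close to 1, we have $w_C<0$. Lemma 13 completes the proof of (2).

*Sets that do not define a bipartition of $T$.* Here $2\le|S|\le n-2$. When all branch lengths are zero, $D(i,j)$ equals $d_n-\varepsilon(d_n-d_{|S|})$ for $i,j\in S$, and equals $d_n$ otherwise. This matrix is additive on any tree containing the bipartition $S\,|\,\mathcal X\setminus S$, and that edge has weight $\varepsilon(d_n-d_{|S|})/2>0$. By continuity and Lemma 1, for sufficiently short positive branches both methods return this false bipartition with probability tending to 1.

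*The remaining sets.* Now $B=\mathcal X\setminus S$ is a clade at least three branches from the root. Let $u$ be the child of the root above $B$, and put $A=\mathcal X_u\setminus B$ and $C=\mathcal X\setminus\mathcal X_u$. The set $A$ has at least two taxa and has MRCA $u$, so it is not a clade. Neither is $B\cup C$. Hence $A\,|\,B\cup C$ is not a bipartition of $T$.

Give the stem of $u$ length $\tau$ and the stem of $C$ length 1, and let all other lengths be zero. The gene tree distribution is then the same as on a tree $T^\circ=((A,B),C)$ with the corresponding lengths, so Lemma 12 applies to $T^\circ$. It shows that all internal weights of $D$ are non-negative, except possibly $w_C$. If that edge is internal, then at $\tau=0$ we have $w_C\ge(1-\varepsilon)w_C^0>0$, and so $w_C>0$ for small $\tau>0$ as well. For such $\tau$, the matrix $D$ is additive on $T^\circ$, and
$$2w_A\ \ge\ \varepsilon\,\mathbf E\big[\gamma(|A|,\ell)-\gamma(|A|+|B|,\ell)\big].$$
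With positive probability $\ell=|C|$. In that event, Lemma 11(1) is strict for $k=|A|+|B|-1$, because $k+\ell=n-1\ge4$. Thus $w_A>0$.

Finally, replace the zero lengths on $T$ by sufficiently small positive ones. By continuity and Lemma 1, both methods return the false bipartition $A\,|\,B\cup C$ with probability tending to 1. This proves (3). □

## Discussion

Theorem 3 extends the additivity theorem of Kreidl [8] and of Allman, Degnan and Rhodes [9], which is the case $\mu(\mathcal X)=1$. For multiple samples per taxon, the authors of [9] showed that weighting genes differently for different pairs can destroy consistency, and they advised caution with patterned missing data. Equation (1) is such a weighting. It is harmless under clade-based models for two reasons: the weights depend on a pair only through its MRCA, and restricting a gene can only shorten distances.

Theorem 9 complements the counterexample of Rhodes, Nute and Warnow [12], which concerns i.i.d. deletion on one tree with six taxa. It covers every topology on five or more taxa, and shows that a single recurring pattern of absence is enough to cause inconsistency. The answer depends on the root, although both methods work with unrooted trees. A clade three or more branches from the root is always tolerated and its complement never is, even though the two define the same bipartition.

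Our results also suggest a mechanism for the experimental findings of Nute et al. [10]. Genes restricted to a clade shorten the distances within that clade and leave all other distances unchanged. By (8), this adds weight to the stem of the clade, even if the stem is very short. Such genes contain no quartet that distinguishes the resolutions of that edge, so they give ASTRAL no comparable help. The simulations in [10] sampled only clades with at least five taxa, but (3) and Lemma 1 apply edge by edge. We have not measured how much of the observed improvement this mechanism accounts for.

Corollary 7 qualifies the advice to prefer ASTRID when missing data look clade-based. Nested taxon sets can also arise when sampling follows an earlier classification. If that classification is wrong and the true branches are short enough, ASTRID can converge to the classification.

## Conclusions

Given true gene trees, a positive frequency of complete genes, and an SPR search for ASTRID, both NJst and ASTRID are statistically consistent under every clade-based model of missing data. When all internal edges are marked, their data requirement is bounded independently of the branch lengths. On five or more taxa, the only other taxon sets that they tolerate alongside complete genes are the exceptional ones, of which there are at most four.

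Some quantitative questions remain. We have not optimized the dependence on $n$ in Theorem 5, or located the frequency at which tolerance ends in Theorem 9(2). It would also be useful to know how much gene loss after gene birth a given clade-based model can absorb before consistency fails.

## Abbreviations

i.i.d.: independent and identically distributed; ILS: incomplete lineage sorting; MRCA: most recent common ancestor; MSC: multi-species coalescent; SPR: subtree prune and regraft
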